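\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sh}{\mathcal{S}_{0,H}}
\newcommand{\bw}{\boldsymbol{w}}

\title{\LARGE \bf From 2D system to 1D system via forward substitution:
an elementary proof of the restriction theorem for vertical strips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a two-dimensional (2D) system on $\N^2$ given by linear partial
difference equations with constant real coefficients. Bharti and Pal recently
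proved, by duality, that its restriction to a vertical strip is the
one-dimensional (1D) system defined by a basis of those consequences of the
equations that fit inside the strip. We give an elementary proof of this
theorem. The textbook induction that produces the basis also puts the whole 2D
system in triangular form, so a solution on the strip extends to $\N^2$ by
forward substitution. The only tools are division of polynomials in one variable
and the solution of a scalar recurrence. We then compute the basis by Euclidean
division, without the theory of Gr\"obner bases, and read off from it the free
initial data of the system.
\end{abstract}

\section{INTRODUCTION}

A two-dimensional (2D) discrete system is, for us, the set of solutions on
$\N^2$ of finitely many linear partial difference equations with constant
coefficients. When the first coordinate is time, an experiment of finite
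duration shows a trajectory only on a \emph{vertical strip}
$\sh=\{0,\ldots,H\}\times\N$. It is therefore natural to ask which signals on
the strip can be observed. They must obey every consequence of the equations
that fits inside the strip. The difficulty lies in the converse: a signal that
obeys these laws has to be continued for all later times.

That the observable signals form a one-dimensional (1D) behaviour goes back to
Rocha and Willems \cite[Lemma 1]{RW}.\footnote{Our account of \cite{RW} follows
its abstract and \cite{BP}; we have not compared our argument with its full
text.} Bharti and Pal \cite[Theorem 2]{BP} identified a kernel representation,
whose rows are a basis of the module of laws that fit inside the strip. They
also computed a representation using Gr\"obner bases. The proof of their theorem
is by duality, and the shortest version of that argument known to us is the one
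given for sublattices by Pal and Shankar \cite[Proposition 3.1]{PS}. For the
full statement, it needs three ingredients:
\begin{itemize}
\item[(a)] submodules of a free module over a principal ideal domain are free,
which supplies the basis;
\item[(b)] the Malgrange isomorphisms, which identify the 2D and the 1D
behaviour with duals of quotient modules, compatibly with restriction;
\item[(c)] linear functionals extend from a subspace to the whole (in general
infinite-dimensional) space.
\end{itemize}

In this paper, we show that (b) and (c) can be dropped. The usual proof of (a)
picks at most one generator for each coordinate
\cite[Chapter III, Theorem 7.1]{Lang}. If this selection is continued beyond the
strip, each new scalar signal is subject to at most one new equation, and that
equation is an ordinary recurrence. Thus the induction that yields the basis
also yields the continuation, explicitly. The resulting proof quotes none of
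(a)--(c). The same triangular form leads to an algorithm with a short
correctness proof.

The ideas involved have a history. Closest in spirit is \cite{RW}, where a
canonical form is used to compute 2D trajectories line by line. Row reduction,
followed by solving for the remaining variables, is the standard way to
eliminate latent variables from a 1D system \cite[Chapter 6]{PW}; we apply it to
infinitely many latent variables. For ideals, triangular bases of our kind occur
in the work of Szekeres \cite{Sz} and Lazard \cite{Laz}, and as the detaching
bases of \cite[Section 2]{SS}. Our algorithm shifts and reduces in the manner of
involutive completion \cite{GB}. Our contribution is the short route from these
ideas to the theorem of \cite{BP}.

Section~\ref{sec:prelim} sets up coordinates, and Section~\ref{sec:main} proves
the theorem. The algorithm is in Section~\ref{sec:algo}, and
Section~\ref{sec:appl} treats trajectory generation. The proof of the theorem
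does not depend on these last two sections.

\paragraph{Notation}
We write $\N=\{0,1,\ldots\}$, $\A=\R[\sigma_t,\sigma_s]$ and
$\A_s=\R[\sigma_s]$. The standard basis of $\A^{1\times q}$ is
$e_1,\ldots,e_q$. The $\A_s$-span of a family of rows is denoted by
$\langle\,\cdot\,\rangle_{\A_s}$, the degree in $\sigma_t$ by
$\deg_{\sigma_t}$, and vertical stacking by $\mathrm{col}$. A matrix in
$\A_s^{\bullet\times N}$ has $N$ columns and finitely many rows. It may have no
rows, in which case its kernel is the whole signal space.

\section{Preliminaries}\label{sec:prelim}

The ring $\A$ acts on signals $\bw:\N^2\to\R^q$ through the shifts
$(\sigma_t\bw)(h,k)=\bw(h+1,k)$ and $(\sigma_s\bw)(h,k)=\bw(h,k+1)$. A matrix
$R$ over $\A$ with $q$ columns defines the \emph{2D behaviour}
$\B=\ker R=\{\bw\mid R\bw=0\}$. The rows of $R$ generate the \emph{equation
module} $\cR\subseteq\A^{1\times q}$ over $\A$. For $H\in\N$, put
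\begin{align*}
\B_{\sh}&\coloneqq\{\bw|_{\sh}\mid \bw\in\B\},\\
\cR_H&\coloneqq\{f\in\cR\mid \deg_{\sigma_t}f\leqslant H\}.
\end{align*}

We list the components of $\bw$ at time $0$, then those at time $1$, and so on.
That is, for $h\in\N$ and $1\leqslant i\leqslant q$, we put
$$
x_{hq+i}\coloneqq w_i(h,\bullet)\in\R^{\N}.
$$
A 2D signal $\bw$ is then the same thing as a sequence $x=(x_1,x_2,\ldots)$ of
scalar 1D signals. Likewise, each $f\in\A^{1\times q}$ has a unique expansion
$$
f=\sum_{h,i} f[hq+i]\,\sigma_t^h e_i
$$
with \emph{entries} $f[n]\in\A_s$, of which finitely many are non-zero. A
non-zero $f$ \emph{ends at} the largest $n$ with $f[n]\neq0$. The expression
$$
f\cdot x\coloneqq\sum_{n\geqslant1} f[n]\,x_n\in\R^{\N}
$$
is $\A_s$-linear in $f$, and $(\sigma_t^hf)\cdot x=(f\bw)(h,\bullet)$. Since
$\sigma_t\cR\subseteq\cR$, it follows that
\begin{equation}\label{eq:B}
\bw\in\B\iff f\cdot x=0\ \text{ for all } f\in\cR.
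\end{equation}

Let $N=q(H+1)$. The restriction $\bw|_{\sh}$ is the 1D signal
$\mathrm{col}(x_1,\ldots,x_N)$. The rows $f$ with
$\deg_{\sigma_t}f\leqslant H$ are those with $f[n]=0$ for all $n>N$. As in
\cite{BP}, we identify them with $\A_s^{1\times N}$ by
$$
\psi(f)\coloneqq\begin{bmatrix}f[1]&\cdots&f[N]\end{bmatrix},
$$
so that $\psi(f)\,\bw|_{\sh}=f\cdot x$.

\section{Restriction of $\B$ to $\sh$ by forward substitution}\label{sec:main}

We can now state and prove \cite[Theorem 2]{BP}.

\begin{theorem}\label{thm:main}
For every 2D behaviour $\B$ with equation module $\cR\subseteq\A^{1\times q}$
and every $H\in\N$, there is a matrix $P_H\in\A_s^{\bullet\times q(H+1)}$ such
that the rows of $\psi^{-1}(P_H)$ are a basis of the $\A_s$-module $\cR_H$, and
$$
\B_{\sh}=\ker P_H(\sigma_s).
$$
\end{theorem}

\begin{proof}
For $n\in\N$, let $\cR^{(n)}$ be the set of $f\in\cR$ with $f[m]=0$ for all
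$m>n$. These $\A_s$-modules have union $\cR$, with $\cR^{(0)}=0$ and
$\cR^{(N)}=\cR_H$ for $N=q(H+1)$.

For $n\geqslant1$, the $n$-th entries of the elements of $\cR^{(n)}$ form an
ideal of $\A_s$, say $p_n\A_s$. Pick $g_n\in\cR^{(n)}$ with $g_n[n]=p_n$, taking
$g_n=0$ if $p_n=0$. Every element of $\cR^{(n)}$ differs from a multiple of
$g_n$ by an element of $\cR^{(n-1)}$. Hence, by induction,
\begin{equation}\label{eq:span}
\cR^{(n)}=\langle g_1,\ldots,g_n\rangle_{\A_s}\quad\text{for all } n.
\end{equation}
The non-zero $g_n$ end at distinct positions, so they are linearly independent
over $\A_s$. Those with $n\leqslant N$ are therefore a basis of $\cR_H$. Let
their images under $\psi$ be the rows of $P_H$.

By \eqref{eq:B} and \eqref{eq:span}, we have $\bw\in\B$ if and only if
$g_n\cdot x=0$ for all $n\geqslant1$, that is,
\begin{equation}\label{eq:tri}
p_n(\sigma_s)\,x_n=-\sum_{m<n}g_n[m]\,x_m,\qquad n=1,2,\ldots
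\end{equation}

\textbf{($\B_{\sh}\subseteq\ker P_H$)} The first $N$ equations in \eqref{eq:tri}
say exactly that $P_H\,\mathrm{col}(x_1,\ldots,x_N)=0$.

\textbf{($\B_{\sh}\supseteq\ker P_H$)} Let $x_1,\ldots,x_N$ satisfy the first
$N$ equations. For $n=N+1,N+2,\ldots$ in turn, we solve the $n$-th equation for
$x_n$; its right-hand side $u$ is already known. If $p_n=0$, then $g_n=0$ and
any $x_n$ will do. Otherwise, write $p_n=c_0+\cdots+c_\ell\sigma_s^\ell$ with
$c_\ell\neq0$. Choose $x_n(k)$ arbitrarily for $k<\ell$, and for $k=0,1,\ldots$
set
\begin{equation}\label{eq:rec}
x_n(k+\ell)=\frac1{c_\ell}\Big(u(k)-\sum_{j<\ell}c_j\,x_n(k+j)\Big).
\end{equation}
The resulting sequence $x$ satisfies all of \eqref{eq:tri}. It is thus a
trajectory of $\B$ with the prescribed restriction to $\sh$.
\end{proof}

\section{Constructing $P_H$ using Euclidean division}\label{sec:algo}

We next compute suitable rows $g_n$ from the matrix $R$. It is not enough to
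keep the rows of $R$ of low $\sigma_t$-degree, because high powers of $\sigma_t$
can cancel in a combination of the others. The property to aim for is the
following.

\begin{definition}
A \emph{triangular family} for $\cR$ is a sequence $(g_n)_{n\geqslant1}$ that
generates $\cR$ as an $\A_s$-module and in which each $g_n$ is zero or ends at
$n$.
\end{definition}

In such a family, a non-zero combination $\sum a_mg_m$ with $a_m\in\A_s$ ends at
the largest $m$ with $a_mg_m\neq0$. Hence \eqref{eq:span} holds, and the rest of
the proof of Theorem~\ref{thm:main} applies with $p_n=g_n[n]$.
Algorithm~\ref{alg} builds a triangular family. It relies on the fact that
multiplication by $\sigma_t$ moves every entry of a row $q$ places to the right.

\begin{algorithm}[h]
\caption{A basis of $\cR_H$ by Euclidean division}\label{alg}
\textbf{Input:} A matrix $R$ over $\A$ with $q$ columns, and $H\in\N$\\
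\textbf{Output:} A matrix $P_H$ as in Theorem~\ref{thm:main}
\begin{enumerate}
\item Let $d=\deg_{\sigma_t}R$, with $d=0$ if $R=0$. Set $g_n=0$ for
$1\leqslant n\leqslant q(d+1)$, and let $\cL$ be the list of rows of $R$.
\item While $\cL$ is non-empty, remove a row $f$ from it. Discard $f$ if it is
zero. If $f$ ends at $n$, do the following.
\begin{itemize}
\item[(i)] If $g_n\neq0$ and $\deg g_n[n]\leqslant\deg f[n]$, add $f-ag_n$ to
$\cL$, where $a$ is the quotient in the division of $f[n]$ by $g_n[n]$.
\item[(ii)] Otherwise, add $g_n$ to $\cL$ and then set $g_n=f$. If
$n\leqslant qd$, add $\sigma_tf$ to $\cL$ as well.
\end{itemize}
\item For $n>q(d+1)$, define $g_n=\sigma_tg_{n-q}$. Only the rows with
$n\leqslant q(H+1)$ need to be formed.
\item Return the matrix with rows $\psi(g_n)$, for $n\leqslant q(H+1)$ and
$g_n\neq0$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:algo}
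For every $R$ and $H$, Algorithm~\ref{alg} terminates, and the rows $g_n$ that
it defines form a triangular family for $\cR$. Consequently, its output $P_H$
has both properties stated in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Every row that occurs in Step 2 lies in $\cR^{(q(d+1))}$, since only rows ending
at some $n\leqslant qd$ are shifted. In particular, Step 2 is well defined.

\textbf{(Termination)} Each use of (ii) replaces one of
$g_1,\ldots,g_{q(d+1)}$. It either makes a zero $g_n$ non-zero or lowers
$\deg g_n[n]$. So (ii) is used finitely often. Afterwards, $\cL$ does not grow,
and each pass either deletes a row or applies (i). Now (i) turns a row $f$ that
ends at $n$ into zero or lowers the pair $(n,\deg f[n])$ lexicographically. This
can happen only finitely often to each member of $\cL$.

\textbf{(Correctness)} Each $g_n$ is zero or ends at $n$, and
$\mathcal{E}\coloneqq\langle g_1,g_2,\ldots\rangle_{\A_s}$ is contained in
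$\cR$. No pass of Step 2 shrinks the joint $\A_s$-span of $\cL$ and the current
$g_n$. Since $\cL$ is empty at the end, $\mathcal{E}$ contains every row that
was ever in $\cL$. These include the rows of $R$ and, by (ii), every non-zero
$\sigma_tg_n$ with $n\leqslant qd$. For $n>qd$, we have
$\sigma_tg_n=g_{n+q}\in\mathcal{E}$. Thus
$\sigma_t\mathcal{E}\subseteq\mathcal{E}$, so $\mathcal{E}$ is an $\A$-module
containing the rows of $R$. Hence $\mathcal{E}=\cR$.
\end{proof}

Step 2 does not involve $H$, so a single run serves all strips.

\begin{remark}
All finite $\A_s$-generating sets of $\cR_H$ define the same kernel, so
Theorem~\ref{thm:main} also justifies \cite[Algorithm 1]{BP}. That algorithm
takes a Gr\"obner basis $G$ of $\cR$, for an ordering that compares
$\sigma_t$-degrees first, and returns the shifts $\sigma_t^jg$, $g\in G$, of
$\sigma_t$-degree at most $H$. These generate $\cR_H$, as in
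\cite[Lemma 4]{BP}. Indeed, a non-zero $f\in\cR_H$ has the same leading term as
some $c\,\sigma_s^k\sigma_t^jg$ with $c\in\R$ and $g\in G$, and then
$\deg_{\sigma_t}(\sigma_t^jg)=\deg_{\sigma_t}f\leqslant H$. Subtract this row
from $f$ and use induction on the leading monomial.
\end{remark}

For comparison, we run Algorithm~\ref{alg} on \cite[Example 1]{BP}.

\begin{example}\label{ex}
Let $R$ have the rows
$$
r_1=\begin{bmatrix}\sigma_t^2\sigma_s-\sigma_s&0\end{bmatrix},\quad
r_2=\begin{bmatrix}\sigma_t^3+3&\sigma_t^2+\sigma_s\end{bmatrix},
$$
so that $q=2$ and $d=3$. We first obtain $g_7=r_2$ and $g_5=r_1$, and
$\sigma_tr_1$ joins the list. This row ends at $7$, and one division replaces it
by
$$
\sigma_tr_1-\sigma_sr_2=
-\begin{bmatrix}\sigma_t\sigma_s+3\sigma_s&\sigma_t^2\sigma_s+\sigma_s^2\end{bmatrix}.
$$
The new row becomes $g_6$ and its shift becomes $g_8$, after which no non-zero
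row is left. For $H=2$, the output is
$$
P_2=\left[\begin{array}{cc|cc|cc}
-\sigma_s&0&0&0&\sigma_s&0\\
-3\sigma_s&-\sigma_s^2&-\sigma_s&0&0&-\sigma_s
\end{array}\right].
$$
This is the matrix found in \cite{BP}, up to the sign of its second row.
\end{example}

\section{Application to trajectory generation}\label{sec:appl}

In \cite[Section V]{BP}, 1D equations are used to generate the trajectories of
certain scalar autonomous systems.\footnote{The controllability tests in that
section rest on a separate characterisation, \cite[Proposition 7]{BP}, and we do
not reprove them. Part (ii) of that proposition fails when $R$ may have several
rows. The behaviour $\ker\mathrm{col}(\sigma_t,\sigma_s)$ is
zero-time-controllable, since its trajectories vanish for $h\geqslant1$. It has
dimension one, whereas $\ker\sigma_t^r\delta(\sigma_s)$ is always zero or
infinite-dimensional.} The recurrences \eqref{eq:tri} generate the trajectories
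of any 2D behaviour, and they show which values are free. This recovers the kind
of description of initial data given by the line-by-line scheme of \cite{RW} and
by Oberst's canonical Cauchy problem \cite{Ob}.

\begin{corollary}
Let $\B$ be a 2D behaviour and $(g_n)$ a triangular family for its equation
module. Put $\ell_n=\deg g_n[n]$ if $g_n\neq0$, and $\ell_n=\infty$ otherwise.
Then every assignment of real values to the $x_n(k)$ with $n\geqslant1$ and
$k<\ell_n$ is attained by exactly one trajectory of $\B$.
\end{corollary}

\begin{proof}
Fix $x_1,\ldots,x_{n-1}$. If $g_n=0$, the $n$-th equation of \eqref{eq:tri}
leaves $x_n$ free. Otherwise, it is equivalent to \eqref{eq:rec}, which has
exactly one solution for each choice of the first $\ell_n$ values. The claim
follows by induction on $n$.
\end{proof}

\begin{example}
In Example~\ref{ex}, the signals $x_1,\ldots,x_4$ are free, so $\bw$ is
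arbitrary at times $0$ and $1$. Further, $\ell_5=1$, while $\ell_n=1$ for even
$n\geqslant6$ and $\ell_n=0$ for odd $n\geqslant7$. The remaining free data are
therefore $w_1(2,0)$ and the values $w_2(h,0)$ for $h\geqslant2$.
\end{example}

\section{Conclusion}

The equation module of a 2D behaviour on $\N^2$ has a triangular basis over
$\R[\sigma_s]$. An initial segment of this basis represents the restriction to a
vertical strip, and the remaining rows continue any solution on the strip, one
scalar recurrence at a time. This proves the restriction theorem of \cite{BP}
without duality, and the basis can be computed by Euclidean division. The
argument uses that $\R[\sigma_s]$ is a principal ideal domain. Unlike the
duality proof, it is therefore limited to one space variable.

\begin{thebibliography}{10}

\bibitem{BP} A.~Bharti and D.~Pal, ``From 2D system to 1D system via restriction
to a vertical strip: applications to time-controllability and
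zero-time-controllability,'' arXiv:2610.08415, 2026.

\bibitem{RW} P.~Rocha and J.~C. Willems, ``Canonical computational forms for AR
2-D systems,'' \emph{Multidimensional Systems and Signal Processing}, vol.~1,
pp.~251--278, 1990.

\bibitem{PS} D.~Pal and S.~Shankar, ``The coarsest lattice that determines a
discrete multidimensional system,'' arXiv:2107.01368, 2021.

\bibitem{Lang} S.~Lang, \emph{Algebra}, revised 3rd~ed. Springer, 2002.

\bibitem{PW} J.~W. Polderman and J.~C. Willems, \emph{Introduction to
Mathematical Systems Theory: A Behavioral Approach}. Springer, 1998.

\bibitem{Sz} G.~Szekeres, ``A canonical basis for the ideals of a polynomial
domain,'' \emph{American Mathematical Monthly}, vol.~59, pp.~379--386, 1952.

\bibitem{Laz} D.~Lazard, ``Ideal bases and primary decomposition: case of two
variables,'' \emph{Journal of Symbolic Computation}, vol.~1, pp.~261--270, 1985.

\bibitem{SS} \'E.~Schost and C.~St-Pierre, ``$p$-adic algorithm for bivariate
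Gr\"obner bases,'' arXiv:2312.14116, 2023.

\bibitem{GB} V.~P. Gerdt and Yu.~A. Blinkov, ``Involutive bases of polynomial
ideals,'' \emph{Mathematics and Computers in Simulation}, vol.~45,
pp.~519--541, 1998.

\bibitem{Ob} U.~Oberst, ``Multidimensional constant linear systems,''
\emph{Acta Applicandae Mathematicae}, vol.~20, pp.~1--175, 1990.

\end{thebibliography}
\end{document}
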